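# Lower bounds for estimating the discovery probability from the first k frequency counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a sample of size $n$ from a population of species, the $[m:k]$–discovery is the total proportion of the species that will have frequency $k$ after $m$ further draws. Under a Gibbs–type prior, its Bayes estimator uses only the number of distinct species and the first $k$ frequency counts. We determine how accurate any estimator based on these statistics can be in the worst case over populations. For $k\ge1$, $n\ge Ck^69^k$ and every $m$, the minimax mean squared error is $\{(n+m)/(2n+m)\}^{2k}$ up to a power of $k$. We identify the power when $m=0$ and when $m$ is proportional to $n$. In these two cases, for large $k$, the worst–case error of the estimator under any fixed Gibbs–type prior is at best polynomially small in $k$. For $m=0$ we also treat larger frequencies. The exponential rate $4^{-k}$ ends at $k\sim\log n/\log 9$. For $\log n\ll k\ll(\log n)^3/(\log\log n)^2$ the minimax risk is $n^{-1}\exp\{(2/(3\pi)+o(1))\sqrt{(\log n)^3/k}\}$, whereas one more frequency count gives $O(k^2/n)$.

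*Key words and phrases:* Discovery probability; Gibbs–type priors; Laguerre polynomials; Minimax lower bounds; Species sampling; Turing estimator.

## 1 Introduction

Consider a population whose species have unknown proportions $p=(p_i)_{i\ge1}$, and let $N_{i,n}$ be the frequency of species $i$ in $n$ independent draws. Write $K_n$ for the number of observed species and $\ell_j$ for the number observed exactly $j$ times. In ecology and genomics one wants to know how likely further sampling is to yield a rare species. This is measured by the $[m:k]$–discovery and its cumulative version,

$$U_{n+m}(k)=\sum_{i\ge1}p_i\,\mathbb 1\{N_{i,n+m}=k\},\qquad \bar U_{n+m}(k)=\sum_{j=0}^kU_{n+m}(j),$$

which have to be estimated from the first $n$ draws.

Favaro, Lijoi and Prünster (2012) derived their Bayes estimators under Gibbs–type priors. These depend on the sample only through

$$T_k=(K_n,\ell_1,\dots,\ell_k).$$

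By contrast, the Turing estimator of $U_n(k)$ is $\check U_n(k)=(k+1)\ell_{k+1}/n$ (Good, 1953). In their Remark 1, those authors argue that its reliance on $\ell_{k+1}$ runs against intuition. Here we ask how far their estimator can be improved while keeping the statistic $T_k$, and what is lost by leaving out $\ell_{k+1}$.

The closest earlier work is Harris (1959). He treated the first few frequency counts as moments and derived bounds for the coverage and the number of species in an enlarged sample; see also the linear programs of Efron and Thisted (1976). The preprint arXiv:2612.09184 finds the minimax risk for $U_n(0)$ based on $K_n$ alone, for nearly uniform populations. Drukh and Mansour (2005) and Painsky (2022) bound the errors of particular estimators of $U_n(k)$. Minimax results for predicting the number of unseen species from the whole sample are given by Orlitsky, Suresh and Wu (2016) and Polyanskiy and Wu (2019). We know of no earlier determination of the minimax rate under the restriction to $T_k$, $k\ge1$.

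We obtain this rate from matching lower bounds and explicit estimators. Several of the tools are borrowed. Lower bounds by moment matching, and their duality with polynomial approximation, follow Wu and Yang (2019) and Polyanskiy and Wu (2019). Laguerre polynomials appear in the bias analysis of Orlitsky et al. (2016), and extremal problems on tangent discs appear in Polyanskiy, Suresh and Wu (2017). For $m=0$, the approximation problem obtained by ignoring both $K_n$ and the sampling noise is a classical weighted Chebyshev problem (Lubinsky and Saff, 1988).

Section 2 states the results and compares the optimal rate with that of Gibbs–type estimators. Section 3 gives a numerical illustration. All proofs are in the Appendix.

## 2 Minimax estimation from the first k frequency counts

### 2.1 Preliminaries

For $1\le k\le n$ and $m\ge0$ define

$$R_{n,m}(k)=\inf_{\widehat U}\ \sup_p\ \mathbb E_p\{\widehat U(T_k)-U_{n+m}(k)\}^2 .$$

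The supremum is over all discrete distributions. The infimum is over all functions of $T_k$, which may depend on $n$, $m$ and $k$. Define $\bar R_{n,m}(k)$ in the same way for $\bar U_{n+m}(k)$, and put

$$\rho=\frac{n+m}{2n+m}\in[1/2,1).$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated, and $\asymp$ means equality up to such factors.

Our upper bounds are attained by combinations of Turing estimators. With a real polynomial $P(z)=\sum_jq_jz^j$ we associate

$$\widetilde U_P=\sum_jq_j\,\frac{(j+1)\ell_{j+1}}{n}. \tag{1}$$

This is a function of $T_k$ whenever $\deg P<k$.

### 2.2 Main results

The first result holds for additional samples of any size.

**Theorem 1.** *For all $k\ge1$, $m\ge0$ and $n\ge Ck^69^k$,*

$$c\,k^{-C}\rho^{2k}\le R_{n,m}(k)\le C\rho^{2k}.$$

Thus, for fixed $k$, no function of $T_k$ is uniformly consistent. The unavoidable error does, however, decrease geometrically in $k$ when $m/n$ is bounded. In the two cases of most practical interest we obtain its exact order.

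**Theorem 2.** *Fix $A\ge1$ and let the constants depend on $A$. For $k\ge1$ and $n\ge Ck^69^k$,*

$$R_{n,m}(k)\asymp\bar R_{n,m}(k)\asymp\begin{cases}4^{-k}/k&\text{if } m=0,\\[2pt] \rho^{2k}/k^2&\text{if } 1/A\le m/n\le A.\end{cases}$$

**Remark 1.** For $m=0$ and $k\ge2$, the order of $R_{n,0}(k)$ is attained by (1) with

$$P(z)=z^k-z(z-1)(z-1/2)^{k-2}.$$

For example, $k=3$ gives $(9\ell_3-2\ell_2)/(2n)$. The general polynomial is given in (11). □

When $9^k$ exceeds $n$, the sampling noise in the counts also matters. We describe this regime for one–step prediction.

**Theorem 3.** *Let $m=0$, $n\to\infty$ and $k=k_n\le n$. The following statements hold for $R=R_{n,0}(k)$ and for $R=\bar R_{n,0}(k)$.*

*(i) If $k/\log n\to\alpha\in(0,\infty)$, then $R=n^{-\gamma(\alpha)+o(1)}$. The function $\gamma$, defined in (14), is concave, strictly increasing and smaller than $1$. Moreover $\gamma(\alpha)\le\alpha\log4$, with equality if and only if $\alpha\le1/\log9$.*

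*(ii) If $k/\log n\to\infty$ and $k=o\{(\log n)^3/(\log\log n)^2\}$, then*

$$R=\frac1n\exp\left\{\Big(\frac{2}{3\pi}+o(1)\Big)\sqrt{\frac{(\log n)^3}{k}}\right\}.$$

*(iii) If $k\ge(\log n)^3$, then $R\le Ck^2/n$.*

**Remark 2.** The Turing estimator has risk at most $Ck^2/n$; see Lemma 6. Leaving out $\ell_{k+1}$ therefore costs a power of $n$ in regime (i), however large $\alpha$ is. In regime (ii) it still costs more than any power of $\log n$. □

### 2.3 Gibbs–type estimators

Two features of the estimators of Favaro et al. (2012) keep them far from these rates. For $m=0$, their formula (10) uses only $(K_n,\ell_k)$. For $m\ge1$, their formula (12) is affine in $\ell_1,\dots,\ell_k$ given $K_n$, and the coefficients are predictive probabilities, hence nonnegative. Call a function of $T_k$ *monotone* if, among samples with the same $K_n$, it is nondecreasing in $(\ell_1,\dots,\ell_k)$.

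**Proposition 4.** *(i) If $m=0$, $k\ge1$ and $n\ge Ck^4$, every estimator of $U_n(k)$ based on $(K_n,\ell_k)$ has worst–case mean squared error at least $c/k^2$.*

*(ii) Let $1/A\le m/n\le A$, with constants depending on $A$. If $k\ge C$ and $n\ge Ck^3$, every monotone estimator of $U_{n+m}(k)$ has worst–case mean squared error at least $c/k$. The constant estimator $0$ attains this order.*

In the range of Theorem 2, the worst–case error of a Gibbs–type estimator can thus be reduced by a factor exponential in $k$ without using any further statistic. Theorem 2 gives the limit of that improvement.

These results do not conflict with optimality on average under the prior. Nor do they cover empirical Bayes versions whose parameters are fitted to all the frequency counts, since those are not functions of $T_k$.

## 3 An illustration with genomic data

The *Naegleria* aerobic sample analyzed by Favaro et al. (2012) has $n=959$, $K_n=473$ and $\ell_1=346$. A calculation in the manner of Harris (1959) shows how little $T_1$ says about $U_n(1)$.

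For large $n$, a group of genes of total mass $w$, each with proportion $x/n$, contributes approximately

$$w(1-e^{-x})/x,\qquad we^{-x},\qquad wxe^{-x}$$

to $K_n/n$, $\ell_1/n$ and $U_n(1)$, respectively. The following two libraries both reproduce the observed statistics, to the precision shown.

| $x$ | $w$ | Remaining mass | $K_n/n$ | $\ell_1/n$ | $U_n(1)$ |
|---|---|---|---|---|---|
| 0.596 | 0.655 | a single gene | 0.49 | 0.36 | 0.22 |
| 4.60 | 0.646 | genes too rare to be seen twice | 0.49 | 0.36 | 0.03 |

Their discovery probabilities differ by a factor of about seven. The next count separates them: they predict $\ell_2\approx103$ and $\ell_2\approx14$, while the observed value is $57$.

## 4 Appendix

Assume $n\ge2$. Let $U$ denote either target, and put $t=(n+m)/n$ and $\pi_j(x)=e^{-x}x^j/j!$. Set $g(x)=\pi_k(tx)$ for $U_{n+m}(k)$ and $g(x)=\sum_{j\le k}\pi_j(tx)$ for $\bar U_{n+m}(k)$. The identity $x\pi_j=(j+1)\pi_{j+1}$ gives

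$$0\le g\le1,\qquad xg(x)\le k+1,\qquad |xg'(x)|\le k+1. \tag{2}$$

Write

$$u(p)=\sum_ip_ig(np_i),\qquad \operatorname{err}(\widehat U)=\sup_p\{\mathbb E_p(\widehat U-U)^2\}^{1/2}.$$

For a signed measure $\mu$ on $(0,\infty)$, identified with its density when it has one, define

$$\|\mu\|_*=\int(1+x/k)\,d|\mu|,\qquad \mathcal K(\mu)=\int\frac{1-e^{-x}}x\,d\mu,\qquad d_j(\mu)=\int\pi_j\,d\mu .$$

Let $\psi_j(x)=(-1)^je^{-x}L_j(2x)$, where $L_j$ is the Laguerre polynomial. We use the following standard facts on $[0,\infty)$ (Szegő, 1975). The functions $\sqrt2\,\psi_j$ are orthonormal, $|\psi_j|\le1$, $|\psi_j'|\le2j+1$, and

$$2x\psi_j=(j+1)\psi_{j+1}+(2j+1)\psi_j+j\psi_{j-1}.$$

Put $z=1/(1+s)$ and $\zeta=2z-1$. The Laplace transforms of $\pi_j$ and $\psi_j$ at $s$ are $z\cdot z^j$ and $z\cdot\zeta^j$. Hence the linear map $\Psi$ defined by $\Psi(z^j)=\pi_j$ satisfies $\Psi(\zeta^j)=\psi_j$. In particular, $\psi_j$ is orthogonal to $\pi_0,\dots,\pi_{j-1}$.

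We also use the stationary phase formula and van der Corput's lemma (Stein, 1993, Chapter VIII). The latter states that if $|\phi''|\ge\lambda$ on an interval, then $|\int Je^{\mathrm i\phi}|\le C\lambda^{-1/2}(\sup|J|+\int|J'|)$ on that interval.

**Lemma 5.** *(a) The numbers $\kappa_j=\mathcal K(\psi_j)$ satisfy $1/(2j+2)\le\kappa_j\le1/(j+1)$ and $\kappa_j/\kappa_{j+1}\to1$.*

*(b) If $f\in\operatorname{span}(\psi_0,\dots,\psi_d)$ and $d\ge k$, then $\|f\|_*\le C(d/k)^2\sqrt k\,\|f\|_2$.*

*(c) For $j\ge2$, $\|\psi_j-\psi_{j-2}\|_\infty\le Cj^{-1/2}$.*

*Proof.* (a) Since $(1-e^{-x})/x=\int_0^1e^{-sx}ds$, we have $\kappa_j=\int_0^1\zeta^j(1+\zeta)^{-1}d\zeta$. This sequence decreases and $\kappa_j+\kappa_{j+1}=1/(j+1)$, which gives both claims.

(b) The recurrence gives $\|xf\|_2\le(2d+1)\|f\|_2$. Apply this twice in the Cauchy–Schwarz bound $\|f\|_*\le\sqrt k\,\|(1+x/k)^2f\|_2$.

(c) The difference vanishes at $0$ and has Laplace transform $-4s\zeta^{j-2}/(1+s)^3$. By Fourier inversion it equals

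$$\frac1{2\pi}\int_{\mathbb R}\frac{-4\mathrm iy}{(1+y^2)^{3/2}}\,e^{\mathrm i\{xy-(2j-1)\arctan y\}}\,dy.$$

The second derivative of the phase is $2(2j-1)y/(1+y^2)^2$. By van der Corput's lemma, the range $Y\le|y|\le2Y$ contributes at most $Cj^{-1/2}\min(Y^{1/2},Y^{-1/2})$. Sum over dyadic $Y$. □

**Lemma 6.** *For every $p$, $\mathbb E_p\{U-u(p)\}^2\le Ck^2/n$. If $P=\sum_{j\le k}q_jz^j$ and $M=\max_j|q_j|$, then*

$$\operatorname{err}(\widetilde U_P)\le\|g-\Psi P\|_\infty+Ck(1+M)/\sqrt n .$$

*Proof.* Write $\operatorname{Bi}(j;N,y)$ for binomial probabilities, and first take $N=n+m$. Deleting a draw of species $i$ changes $U$ by at most $p_i$, and only if $i$ occurs $k-1$ or $k$ times among the other draws. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives

$$\operatorname{Var}U\le N\sum_ip_i^3\sum_{j=k-1}^k\operatorname{Bi}(j;N-1,p_i)\le Ck^2/n,$$

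because $y^2\operatorname{Bi}(j;N-1,y)\le(j+1)(j+2)/N^2$. Changing one draw changes $\widetilde U_P$ by at most $4(k+1)M/n$, so $\operatorname{Var}\widetilde U_P\le Ck^2M^2/n$.

For $(N,N')=(n+m,n+m)$ or $(n-1,n)$, and $y\in[0,1]$, we claim that

$$\sum_{j\le k}|\operatorname{Bi}(j;N,y)-\pi_j(N'y)|\le Ck/\sqrt n. \tag{3}$$

The binomial law is within total variation distance $y$ of the Poisson law with the same mean (Barbour and Hall, 1984). So the sum is at most $4y$, which settles the case $y\le8k/\sqrt n$. For larger $y$, Chebyshev's inequality shows that both laws give mass at most $n^{-1/2}$ to $\{0,\dots,k\}$.

Finally apply (3) to $\mathbb E_pU_{n+m}(j)=\sum_ip_i\operatorname{Bi}(j;n+m,p_i)$ and to $\mathbb E_p\check U_n(j)=\sum_ip_i\operatorname{Bi}(j;n-1,p_i)$. □

**Lemma 7.** *Suppose that $\|\mu\|_*\le1$ and $\mathcal K(\mu)=0$. Then*

$$\operatorname{err}(\widehat U)\ge c\int g\,d\mu-Ck/\sqrt n$$

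*in each of the following cases:*

*(a) $\widehat U$ is a function of $T_k$ and $\sum_{j<k}d_j(\mu)^2\le1/(k^2n)$;*

*(b) $\widehat U$ is a function of $(K_n,\ell_k)$ and $d_{k-1}(\mu)=0$;*

*(c) $\widehat U$ is monotone and $d_j(\mu)\le0$ for all $j<k$.*

*Proof.* We may assume that $k/\sqrt n$ is below a small absolute constant, since otherwise the bound is trivial. Let $\mu=\mu^+-\mu^-$ be the Jordan decomposition and put

$$\nu^\pm=\mu^\pm+k^{-1}e^{-x/k}dx.$$

These measures have mass at most $2$ and first moment at most $2k$. Also $d_j(\nu^\pm)\ge1/(4k)$ for $j\le k$. Let $\varepsilon$ be a small absolute constant.

*Two random populations.* For each sign, let $(x_i)_{i\ge1}$ be a Poisson process with intensity $\varepsilon n\,x^{-1}\nu^\pm(dx)$. Given the points, let the $N_i$ be independent Poisson variables with means $x_i$, and put $S=\sum_{i\ge1}N_i$. On $\{S\le n\}$, set $N_0=n-S$, draw $x_0$ from the gamma density $\pi_{N_0}$, and define

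$$Z=\sum_{i\ge0}x_i,\qquad p_i=x_i/Z .$$

Given $(x_i)_{i\ge1}$, the joint density of $x_0$ and the counts on this event is

$$\prod_{i\ge0}\pi_{N_i}(x_i)\;\mathbb 1\Big\{\sum_{i\ge0}N_i=n\Big\}.$$

So, conditionally on $S\le n$ and on all the $x_i$, the counts are exactly those of $n$ draws from $p$.

*The targets.* Let $Y=n^{-1}\sum_{i\ge1}x_ig(x_i)$. Its mean is $\varepsilon\int g\,d\nu^\pm$ and its variance is at most $2\varepsilon k/n$. We also have $\mathbb ES\le2\varepsilon n$. Since $Z-n=(x_0-N_0)+\sum_{i\ge1}(x_i-N_i)$, we have $\mathbb E[(Z-n)^2;S\le n]\le Cn$. Hence, with probability at least $7/8$,

$$S\le n/2,\qquad |Z-n|\le C\sqrt n,\qquad |Y-\mathbb EY|\le C\sqrt{k/n}.$$

Call this event good. On it, (2) gives $|g(np_i)-g(x_i)|\le(k+1)|\log(Z/n)|$ and $p_0g(x_0)\le(k+1)/Z$. Therefore

$$\Big|u(p)-\varepsilon\int g\,d\nu^\pm\Big|\le Ck/\sqrt n. \tag{4}$$

On the good event $N_0>k$ as well, so species $0$ adds one to $K_n$ and does not affect $\ell_1,\dots,\ell_k$.

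*The statistics.* The numbers of indices $i\ge1$ with $N_i=1,\dots,N_i=k$ and $N_i>k$ are independent Poisson variables. Denote their means by $\lambda^\pm_1,\dots,\lambda^\pm_{k+1}$. Then

$$\lambda_j^\pm=\frac{\varepsilon n}{j}\,d_{j-1}(\nu^\pm)\quad(j\le k),\qquad \lambda_{k+1}^\pm\ge\frac{\varepsilon n}{4k(k+1)}.$$

The sum of the means is $\varepsilon n\mathcal K(\nu^\pm)$, which is the same for both signs.

In case (a), the Hellinger bound shows that the squared total variation distance between the two Poisson vectors is at most

$$\sum_{j\le k+1}\Big(\sqrt{\lambda_j^+}-\sqrt{\lambda_j^-}\Big)^2\le C\varepsilon n\Big\{k\sum_{j<k}d_j(\mu)^2+k^2\Big(\sum_{j<k}\frac{d_j(\mu)}{j+1}\Big)^2\Big\}\le C\varepsilon .$$

For small $\varepsilon$, the vectors can thus be coupled to agree with probability at least $3/4$. In case (b), the pair formed by the total and the $k$–th coordinate has the same law for both signs. In case (c), the plus vector can be obtained from the minus vector by randomly moving species from the first $k$ classes to the last.

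In each case there is therefore a coupling under which, with probability at least $1/2$, both good events hold and $\widehat U^+\le\widehat U^-$. By (4), on this event one of the two errors $|\widehat U-u(p)|$ is at least $(\varepsilon/2)\int g\,d\mu-Ck/\sqrt n$. For either sign,

$$\mathbb E[\{\widehat U-u(p)\}^2;S\le n]\le\sup_p\mathbb E_p\{\widehat U-u(p)\}^2.$$

The first part of Lemma 6 completes the proof. □

Call a nonzero $\mu$ *invisible* if $\mathcal K(\mu)=0$ and $d_j(\mu)=0$ for all $j<k$. By Lemma 7, every function $\widehat U$ of $T_k$ then satisfies

$$\operatorname{err}(\widehat U)\ge c\,\frac{|\int g\,d\mu|}{\|\mu\|_*}-\frac{Ck}{\sqrt n}. \tag{5}$$

If $n\ge C_0k^69^k$, then $k/\sqrt n\le C_0^{-1/2}3^{-k}$. Since $\rho\ge1/2$, the last term of (5) is negligible against any given bound of the form $ck^{-C}\rho^k$, once $C_0$ is large.

We next expand $g$ in the functions $\psi_j$. Put

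$$a=\sqrt{\frac{t-1}{t+1}},\qquad B=\frac{tz}{1+(t-1)z}=\rho\,\frac{1+\zeta}{1+a^2\zeta}.$$

The Laplace transform of $g$ is $zG$, where for the two targets respectively

$$G=\frac{1-a^2}{1+a^2\zeta}\,B^k,\qquad G=\frac{1-a^2}{1+a^2\zeta}\sum_{j\le k}B^j=\frac{2(1-B^{k+1})}{1-\zeta}. \tag{6}$$

Write $G=\sum_jb_j\zeta^j$, which converges for $|\zeta|<a^{-2}$. By uniqueness of Laplace transforms, $g=\sum_jb_j\psi_j$. For $k\le j<l$, the function $f_{j,l}=\psi_j-(\kappa_j/\kappa_l)\psi_l$ is invisible, and

$$2\int gf_{j,l}=b_j-(\kappa_j/\kappa_l)\,b_l. \tag{7}$$

**Lemma 8.** *Let $m>0$ and $k\ge2$. Suppose that $|b_j|\le D\rho^ka^{j-k}$ for all $j\ge0$, where $D\ge1$. Then $P_0=\sum_{j<k}b_j\zeta^j$ satisfies $|P_0|\le CDk(3\rho)^k$ on $|z|=1$.*

*Proof.* On this circle $|\zeta|\le3$. If $3a\ge1-1/k$, then

$$|P_0|\le D(3\rho)^k\sum_{r=1}^k(3a)^{-r}\le4Dk(3\rho)^k.$$

Otherwise $|G-P_0|\le D(3\rho)^k/(1-3a)\le Dk(3\rho)^k$. In that case $t<5/4$, so $|B|\le t/(2-t)\le3\rho$. The common prefactor in (6) equals $1/\{1+(t-1)z\}$ and has modulus at most $4/3$. Hence $|G|\le Ck(3\rho)^k$. □

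By Cauchy's estimate, a bound on $|z|=1$ also bounds the coefficients in $z$. If $M\le Ck(3\rho)^k$ and $n\ge k^69^k$, Lemma 6 gives

$$\operatorname{err}(\widetilde U_P)\le\|g-\Psi P\|_\infty+C\rho^k/k. \tag{8}$$

**Proof of Theorem 1.** The case $m=0$ is covered by the proof of Theorem 2, so let $a>0$. On the circle $\zeta=e^{\mathrm i\omega}/a$,

$$B=\rho\,\zeta\,e^{-2\mathrm i\varphi(\omega)},\qquad\varphi(\omega)=\arg(1+ae^{\mathrm i\omega}). \tag{9}$$

Parseval's identity on this circle gives $\sum_jb_j^2a^{2(k-j)}=\rho^{2k}(1-a^2)$. Hence $|b_j|\le\rho^ka^{j-k}$, and by Cauchy–Schwarz $\sum_{j\ge k}|b_j|\le\rho^k$. Lemma 8 and (8), applied to $P_0$, prove the upper bound for $k\ge2$. For $k=1$ it is trivial.

For the lower bound, let $\mathcal P_j$ be the Legendre polynomial, evaluated at $1-2a^2$, so that

$$\mathcal P_j=\sum_r\binom jr\binom{j+r}r(-a^2)^r.$$

Extracting coefficients in (6) gives

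$$b_k=\rho^k(1-a^2)\mathcal P_k,\qquad b_{k+1}=\tfrac12\rho^k(1-a^2)(\mathcal P_{k+1}-\mathcal P_k).$$

The Christoffel–Darboux formula reads

$$(k+1)(\mathcal P_{k+1}'\mathcal P_k-\mathcal P_k'\mathcal P_{k+1})=\sum_{j\le k}(2j+1)\mathcal P_j^2\ge1.$$

Since $|\mathcal P_j'|\le j(j+1)/2$ on $[-1,1]$, we get $\max(|\mathcal P_k|,|\mathcal P_{k+1}|)\ge(k+1)^{-3}$. Thus $|b_j|\ge c\rho^k/(tk^3)$ for some $j\in\{k,k+1\}$.

Take $l=k+\lceil C_1(tk)^2\rceil$. We have $\kappa_j/\kappa_l\le l+1$ and $|b_l|\le\rho^ke^{-(l-k)/(t+1)}$. For a large absolute $C_1$, the right side of (7) therefore has modulus at least $|b_j|/2$. Lemma 5(b) gives $\|f_{j,l}\|_*\le C(tk)^C$. So the ratio in (5) is at least $c(tk)^{-C}\rho^k$, which suffices when $t$ is bounded by a fixed polynomial in $k$.

For larger $t$, start from the difference of point masses $\mu_0=\delta_{k/t}-\delta_{2k/t}$. It satisfies

$$\int g\,d\mu_0=\pi_k(k)\{1-(2/e)^k\}\ge ck^{-1/2}.$$

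Moreover $|\mathcal K(\mu_0)|\le k/t$ and $|\int\psi_j\,d\mu_0|\le2k^2/t$ for $j<k$. Let

$$f=2\sum_{j<k}\Big(\int\psi_j\,d\mu_0\Big)\psi_j+\beta\psi_k,$$

with $\beta$ chosen so that $\mathcal K(f)=\mathcal K(\mu_0)$. Then $\mu_0-f$ is invisible, and Lemma 5 gives $\|f\|_*\le Ck^C/t$. If $t\ge C_2k^{C_2}$ with $C_2$ large, the ratio in (5) is at least $ck^{-1/2}$. The two ranges of $t$ together prove the theorem. □

**Proof of Theorem 2.** If $m=0$, then for both targets $b_k=2^{-k}$ and $b_j=0$ for $j>k$.

If $1/A\le m/n\le A$, then $a$ lies in a compact subset of $(0,1)$. Let $H=(1-a^2)/(1+a^2\zeta)$ for the first target and $H=2B/(\zeta-1)$ for the second. The term $2/(1-\zeta)$ in (6) has only negative powers in $|\zeta|>1$. So (9) gives, for $r\ge-k$,

$$b_{k+r}=\frac{\rho^ka^r}{2\pi}\int_{-\pi}^{\pi}H(e^{\mathrm i\omega}/a)\,e^{-\mathrm ir\omega}\,e^{-2\mathrm ik\varphi(\omega)}\,d\omega .$$

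The function $H$ is smooth and nonzero on the circle. In particular, the hypothesis of Lemma 8 holds with $D=C$.

The derivative $\varphi'(\omega)=a(a+\cos\omega)/|1+ae^{\mathrm i\omega}|^2$ has two simple zeros $\pm\omega_0$, where $\cos\omega_0=-a$. Use van der Corput's lemma near these points and integration by parts elsewhere. This yields

$$|b_{k+r}|\le C(1+r)a^r\rho^kk^{-1/2},\qquad r\ge0. \tag{10}$$

*Upper bound.* We may assume $k\ge2$. Put $\tilde b_j=b_j+b_{j+2}+b_{j+4}+\cdots$ and

$$P=\sum_{j<k}b_j\zeta^j+\tilde b_k\zeta^{k-2}+\tilde b_{k+1}\zeta^{k-1},\qquad\zeta=2z-1. \tag{11}$$

Then $\deg P<k$ and

$$g-\Psi P=\sum_{j\ge k}\tilde b_j(\psi_j-\psi_{j-2}).$$

By Lemma 5(c), the supremum norm of this function is at most $C2^{-k}k^{-1/2}$ when $m=0$. In the other case (10) bounds it by $C\rho^k/k$.

The coefficients of $P$ in $z$ are at most $Ck(3\rho)^k$. For $m>0$ this follows from Lemma 8 and (10). For $m=0$ it follows from $P=G-z(z-1)(z-1/2)^{k-2}$. Now apply (8).

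*Lower bound.* By Lemma 5, $f_{k,k+1}$ and $f_{k+1,k+2}$ have $\|\cdot\|_*$–norm at most $C\sqrt k$. For $m=0$, the claim follows from (5) and (7) applied to $f_{k,k+1}$.

For $m>0$, put $\xi=ae^{-\mathrm i\omega_0}$. The two stationary points give conjugate contributions, so the stationary phase formula yields

$$b_{k+r}=\rho^kk^{-1/2}\{\operatorname{Re}(\beta_k\xi^r)+o(1)\},\qquad r=0,1,2.$$

Here $c\le|\beta_k|\le C$, and the error tends to zero uniformly in $a$ as $k\to\infty$. By (7) and Lemma 5(a),

$$2\int gf_{k+r,k+r+1}=\rho^kk^{-1/2}\big[\operatorname{Re}\{\beta_k(1-\xi)\xi^r\}+o(1)\big],\qquad r=0,1 .$$

Since $\xi$ is bounded away from the real axis, one of these two real parts has modulus at least $c$. Then (5) proves the claim for $k\ge k_0(A)$.

Finally, fix $k<k_0$ and $t$. If $\int gf_{j,j+1}=0$ for all $j\ge k$, then $b_j/\kappa_j$ is constant for $j\ge k$. The constant must be $0$, because $b_j$ decays geometrically. This would make $G$ a polynomial, whereas it has a pole at $\zeta=-a^{-2}$. So one of these integrals is nonzero. Continuity and compactness in $t$ give a uniform positive lower bound for the ratio in (5). □

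For Theorem 3 we need an extremal problem on two tangent discs. For $v\ge0$ let

$$\Lambda_k(v)=\min_Q\ \max\Big\{\max_{|z-1/2|\le1/2}|Q(z)|,\ \ e^{-v}\max_{|z|\le1}|Q(z)|\Big\},$$

where $Q$ ranges over real monic polynomials of degree $k$. The small disc controls the bias and the large disc controls the noise. Cauchy's estimate and the choice $Q=z^k$ give

$$\max(2^{-k},e^{-v})\le\Lambda_k(v)\le1. \tag{12}$$

**Lemma 9.** *Let $c_0=2\sqrt2/(3\pi)$. For each $\epsilon>0$ there is $\eta_0>0$ such that, if $\eta\le\eta_0$ and $k\eta\ge1$,*

$$\exp\{(c_0-\epsilon)k\eta^{3/2}\}\le e^{k\eta}\Lambda_k(k\eta)\le2\exp\{(c_0+\epsilon)k\eta^{3/2}\}.$$

*Proof.* Let $\chi$ be a fixed even, nonnegative, compactly supported Lipschitz function; constants in this proof may depend on it. Put $\phi(\omega)=\eta\chi(\omega/\sqrt\eta)$ on $[-\pi,\pi]$. Let $h$ be analytic in the unit disc, with $h(0)$ real and $\operatorname{Re}h(e^{\mathrm i\omega})=\phi(\omega)$. Then $h$ is continuous on the closed disc, $\operatorname{Re}h\ge0$, and

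$$h(0)=\frac{\eta^{3/2}}{2\pi}\int\chi .$$

The function $\phi$ has Lipschitz constant $O(\sqrt\eta)$ and integral $O(\eta^{3/2})$. Splitting the integral

$$\operatorname{Im}h(e^{\mathrm i\omega})=\frac1{2\pi}\int_0^\pi\{\phi(\omega-y)-\phi(\omega+y)\}\cot(y/2)\,dy$$

at $y=\sqrt\eta$ shows that it is $O(\eta)$, uniformly in $\omega$.

*Lower bound.* Choose $\chi$ with $\chi(y)>y^2/2$ for $|y|\le\sqrt2$ and $\int\chi\le2\sqrt2/3+\epsilon$. Let $Q$ attain $\Lambda=\Lambda_k(k\eta)$, and set $Q^*(w)=w^kQ(1/w)$. Then $Q^*(0)=1$ and

$$|Q^*(w)|\le\Lambda e^{k\eta}|w|^k\quad(|w|\ge1),\qquad |Q^*(w)|\le\Lambda|w|^k\quad(\operatorname{Re}w\ge1).$$

Consider $w(\xi)=\xi e^{h(\xi)}$. On the unit circle, $\log|w|=\phi\ge0$. For $|\omega|\le\sqrt{2\eta}$ and small $\eta$,

$$\log\operatorname{Re}w(e^{\mathrm i\omega})=\phi(\omega)-\omega^2/2+O(\eta^{3/2})>0.$$

Subharmonicity of $\log|Q^*(w(\xi))|$ now gives

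$$0\le\log(\Lambda e^{k\eta})+kh(0)-k\eta\,\frac{2\sqrt{2\eta}}{2\pi}.$$

Since $(2\sqrt2-2\sqrt2/3)/(2\pi)=c_0$, the lower bound follows.

*Upper bound.* Take $\chi(y)=(1+\epsilon'-y^2/2)_+$, with $\epsilon'>0$ so small that $\int\chi\le2\pi(c_0+\epsilon)$. Put

$$r=\exp(-\eta^{3/4}),\qquad F(w)=\exp\{-kh(rw)\}.$$

Since $|F|\le1$ on $|w|<1/r$, its $j$–th Taylor coefficient has modulus at most $r^j$. Let $F_0$ be its Taylor polynomial of degree $\lfloor k/2\rfloor$. For $|w|\le e^{2\eta}$ and small $\eta$, the condition $k\eta\ge1$ gives

$$|F(w)-F_0(w)|\le\frac{\exp(-k\eta^{3/4}/4)}{1-\exp(-\eta^{3/4}/2)}\le e^{-k\eta}.$$

In particular, $|F_0|\le2$ on the unit circle.

We claim that $|F_0(w)|\le2e^{-k\eta}|w|^k$ whenever $\operatorname{Re}w\ge1$. If $|w|\ge e^{2\eta}$, this follows from the maximum principle, which gives $|F_0(w)|\le2|w|^{k/2}$.

Otherwise let $\omega=\arg w$, so that $\log|w|\ge-\log\cos\omega\ge\omega^2/2$. The Poisson kernel at radius $1-y$ has first absolute moment $O(y\log(1/y))$, and $0<1-r|w|\le\eta^{3/4}$. Therefore, for small $\eta$,

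$$\operatorname{Re}h(rw)\ge\phi(\omega)-O\{\eta^{5/4}\log(1/\eta)\}\ge\eta-\omega^2/2\ge\eta-\log|w|.$$

Thus $|F(w)|\le e^{-k\eta}|w|^k$, and the claim follows.

The polynomial $Q(z)=z^kF_0(1/z)/F(0)$ is real and monic. It shows that $\Lambda_k(k\eta)\le2e^{-k\eta}e^{kh(0)}$. □

**Proof of Theorem 3.** Let $\Lambda=\Lambda_k(\tfrac12\log n)$. We first show that

$$ck^{-2}\Lambda-Ck/\sqrt n\le\sqrt R\le Ck\Lambda. \tag{13}$$

For $m=0$, $G$ is either $z^k$ or $1+z+\dots+z^k$. If $Q$ attains $\Lambda$, then $P=G-Q$ has degree less than $k$, and its coefficients are at most $1+\sqrt n\Lambda$ in modulus. Parseval's identity on $|\zeta|=1$ gives $\|\Psi Q\|_\infty\le\sqrt{k+1}\,\Lambda$. Lemma 6 and (12) prove the upper bound in (13).

For the lower bound, let $Q=\sum_jq_jz^j$ instead minimize

$$2\int(\Psi Q)^2+n^{-1}\sum_jq_j^2$$

over real monic polynomials of degree $k$, and call the minimum $E$. The first term is the sum of the squared coefficients of $Q$ in $\zeta$. Thus $\Lambda^2\le(k+1)E$, and clearly $E\ge1/n$. With $f_0=2\Psi Q$, the normal equations give

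$$d_j(f_0)=-q_j/n\quad(j<k),\qquad d_k(f_0)=E-1/n.$$

The function $f=f_0-\{\mathcal K(f_0)/\kappa_{k+1}\}\psi_{k+1}$ has the same values of $d_0,\dots,d_k$, and $\mathcal K(f)=0$. By Lemma 5, $|\mathcal K(f_0)|\le C\sqrt E$ and $\|f\|_*\le C_1k^{3/2}\sqrt E$ for some $C_1\ge1$. Hence $\mu=f/(C_1k^{3/2}\sqrt E)$ satisfies

$$\sum_{j<k}d_j(\mu)^2\le\frac1{k^3n},\qquad d_k(\mu)\ge\frac{\sqrt E-n^{-1/2}}{C_1k^{3/2}}.$$

For both targets, $\int g\,d\mu\ge d_k(\mu)-n^{-1/2}$. Lemma 7(a) completes the proof of (13).

*Parts (ii) and (iii).* Put $\eta=(\log n)/(2k)$, which tends to $0$. Then

$$2c_0k\eta^{3/2}=\frac2{3\pi}\sqrt{(\log n)^3/k}.$$

In (ii) this quantity is of larger order than $\log k$, and in (iii) it is bounded. Both statements follow from (13) and Lemma 9.

*Part (i).* Multiplying polynomials shows that $\Lambda_{k+k'}(v+v')\le\Lambda_k(v)\Lambda_{k'}(v')$. By Fekete's lemma we may define

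$$\Phi(\eta)=-\lim_{k\to\infty}\frac{\log\Lambda_k(k\eta)}{k},\qquad\gamma(\alpha)=2\alpha\,\Phi\Big(\frac1{2\alpha}\Big). \tag{14}$$

The function $\log\Lambda_k$ is $1$–Lipschitz. So $\Phi$ is continuous, and the limit is unchanged if $\eta$ is replaced by a sequence $\eta_k\to\eta$. Submultiplicativity makes $\Phi$ midpoint concave, hence concave, and $\Phi(0)=0$. It follows that $\gamma$ is concave and nondecreasing.

Lemma 9 gives $1-\gamma(\alpha)\sim2/(3\pi\sqrt\alpha)$ as $\alpha\to\infty$. Therefore $\gamma<1$ everywhere, and by concavity $\gamma$ is strictly increasing. Now (13) yields $R=n^{-\gamma(\alpha)+o(1)}$.

By (12), $\Phi\le\log2$. If $\eta\ge\log3$, the choice $Q=(z-1/2)^k$ gives equality.

If $\eta<\log3$, choose $r\in(e^\eta,3)$ and let $Q$ attain $\Lambda_k(k\eta)$. On the circle $|\zeta|=r$, the maximum principle gives $|Q|\le\Lambda_k(k\eta)r^k$. A fraction $\theta>0$ of this circle lies in $|z|\le1$, where $|Q|\le\Lambda_k(k\eta)e^{k\eta}$. By Jensen's formula, the mean of $\log|Q|$ over the circle is at least $k\log(r/2)$. Consequently

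$$\Phi(\eta)\le\log2-\theta(\log r-\eta)<\log2.$$

With $\eta=1/(2\alpha)$, the condition $\eta\ge\log3$ reads $\alpha\le1/\log9$. This completes the proof. □

**Proof of Proposition 4.** (i) The case $k=1$ follows from Theorem 2. For $k\ge2$, take $f=\pi_{k-1}'-\beta\psi_{k+1}$, with $\beta$ chosen so that $\mathcal K(f)=0$. Since

$$\mathcal K(\pi'_{k-1})=\int_0^1s(1+s)^{-k}ds\le4/k^2,$$

we have $|\beta|\le C/k$. Also $\int|\pi_{k-1}'|=2\pi_{k-1}(k-1)$ and $\int x|\pi_{k-1}'|=\int|k-1-x|\,\pi_{k-1}\le\sqrt{k+1}$. Hence $\|f\|_*\le Ck^{-1/2}$.

Integration by parts gives $d_{k-1}(f)=0$ and

$$-d_k(f)=\frac1{2k}\int\pi_{k-1}^2=\frac{1}{k4^k}\binom{2k-2}{k-1}\ge ck^{-3/2}.$$

Apply Lemma 7(b) to $-f/\|f\|_*$.

(ii) Put $y=k/t$, $v=D/\sqrt y$ and $I=[ye^{-v},ye^v]$, where $D$ is a constant. Substitute $x=ye^u$ and pair $u$ with $-u$. For every $j$ this gives

$$\int_I\pi_j\ge J\,\pi_j(y),\qquad J=y\int_{-v}^ve^{-y(\cosh u-1)}du.$$

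As $k\to\infty$, $J/\sqrt y\to\int_{-D}^De^{-u^2/2}du$. Since $t\ge1+1/A$, we can fix $D=D(A)$ so that $J\ge t^{-1/4}\sqrt{2\pi y}$ for large $k$.

Next take $y'=D'k$, with $D'=D'(A)\ge1$ so large that $\pi_j(y')\le e^{-k}\pi_j(y)$ for all $j\le k$. Define

$$\mu=\delta_y+\beta\delta_{y'}-t^{1/8}J^{-1}\mathbb 1_I\,dx,$$

with $\beta$ chosen so that $\mathcal K(\mu)=0$. The length of $I$ is at most $CJ$, and $x\asymp k$ on the support of $\mu$. Hence $|\beta|\le C$ and $\|\mu\|_*\le C$. For large $k$ and all $j<k$,

$$d_j(\mu)\le\pi_j(y)\,(1+Ce^{-k}-t^{1/8})\le0.$$

Since $\int g=1/t$ and $g(y')\le\pi_k(y')\le e^{-k}$, Stirling's formula gives

$$\int g\,d\mu\ge\pi_k(k)-Ce^{-k}-t^{-1/8}(2\pi k)^{-1/2}\ge ck^{-1/2}.$$

Lemma 7(c), applied to $\mu/\|\mu\|_*$, proves the lower bound. The last assertion is Lemma 6 with $P=0$, since $\|g\|_\infty=\pi_k(k)\le k^{-1/2}$. □
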